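# Online Routing in Undirected Networks: Minimum Cut Can Replace Minimum Capacity

Claude

*Autonomous unpublished manuscript*

We study online throughput maximization in an undirected $n$-vertex network with integer capacities. The network is known in advance, and each request asks for one unit of bandwidth, permanently. The classical deterministic algorithms are $n^{O(1/u)}\log n$-competitive, where $u$ is the minimum capacity of an edge. We show that, up to a polylogarithmic factor, $u$ can be replaced by the minimum capacity $\lambda$ of a *cut*. There is a deterministic $n^{O(1/\lambda)}(\log n)^{O(1)}$-competitive algorithm that violates no capacity, even if all capacities equal one. The exponent of $n$ is optimal up to a constant factor. For $\lambda\ge16$, a polylogarithmic ratio is achieved against an oblivious adversary with $O(\log\log n)$ random bits. These results follow from a decomposition of the network into edge-disjoint connected subgraphs, through which every fractional flow can be rerouted in a few steps. We do not bound the time needed to compute the decomposition.

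*Key words:* online algorithms; competitive analysis; edge-disjoint paths; edge connectivity; graph minors

---

## 1. Introduction

Routing of virtual circuits is a basic online packing problem. Pairs of vertices of a capacitated network arrive one at a time. Each pair must at once be rejected or connected by a path, and the goal is to connect as many pairs as possible within the capacities.

Awerbuch, Azar and Plotkin [2] gave a deterministic $O(\log n)$-competitive algorithm for networks in which every edge has capacity $\Omega(\log n)$. Buchbinder and Naor [6] separated this result into two phases. The first generates an $O(\log n)$-competitive fractional solution and needs no assumption on the capacities. The second rounds this solution online and loses a factor of $n^{O(1/u)}$, where $u$ is the smallest capacity. Thus a single edge of capacity one makes the guarantee polynomial.

The matching deterministic lower bound is proved on a line, where every edge is also a cut. It therefore does not tell us whether the obstacle is narrow edges or narrow cuts. The two conditions are far apart, since a graph with unit capacities may have arbitrarily high connectivity. We show that in undirected networks the obstacle is narrow cuts.

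### 1.1 Our Results

Let $\lambda$ be the minimum capacity of a cut in an undirected network with integer capacities. Our main result (Theorem 3.2) is a deterministic algorithm with competitive ratio
$$n^{O(1/\lambda)}\cdot(\log n)^{O(1)}$$
with respect to the fractional optimum. In particular, the online edge-disjoint paths problem has a deterministic polylogarithmic-competitive algorithm in every graph of edge connectivity $\Omega(\log n/\log\log n)$. No smaller order of connectivity suffices for all graphs.

We also determine the effect of limited randomness. For $\lambda\ge16$, a uniform choice among $r$ deterministic algorithms achieves the ratio $r\cdot n^{O(1/(r\lambda))}(\log n)^{O(1)}$. The exponent of $n$ is again optimal up to a constant factor (Lemma 3.1). Taking $r=\Theta(\log n)$ gives a polylogarithmic ratio in every 16-edge-connected graph. In these graphs, online path coloring has a deterministic algorithm whose ratio is polylogarithmic in the number of edges (Corollary 3.1).

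All of the algorithms are greedy, and they run on a structure that depends only on the network (Theorem 3.1). Handling a request takes a breadth-first search. The structure is obtained by an existence proof, and we make no claim about the time needed to find it. The exponents of the logarithms are large absolute constants.

### 1.2 Related Work

For unit capacities, polylogarithmic ratios were known in special graphs. Examples are trees [3] and densely embedded graphs [17], using randomization, and bounded-degree expanders [16]. In general unit-capacity graphs, Bartal, Fiat and Leonardi [4] proved a lower bound of $n^{\Omega(1)}$ even for randomized algorithms, so some assumption on the network is needed. Chekuri, Khanna and Shepherd [8] studied the variant in which an accepted request may be split among many paths.

Offline, Rao and Zhou [23] obtained a polylogarithmic approximation for edge-disjoint paths when the minimum cut is $\Omega(\log^5n)$. Andrews [1], Chuzhoy [11], and Chuzhoy and Li [12] removed this assumption at the price of congestion, eventually congestion two. Chalermsook et al. [7] treated concurrent flow with constant congestion. These algorithms need the requests in advance. Our structure can be viewed as an edge-disjoint counterpart of the low-step flow emulators of [13].

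We borrow several ideas from this work:

- Section 4 combines Räcke's decomposition [22] with the method of [23].
- Reducing to the highly connected case through clusters is due to [1].
- Clustering by a potential function, and joining clusters by Steiner trees, come from [11, 12].
- Lemma 5.2 adapts an argument of Reed and Wood [24].
- Lemma 2.1 is a cut-counting argument in the style of Karger [14].
- Greedy routing along short paths appears in [16].

## 2. Preliminaries

Graphs are undirected and connected, and may have parallel edges. An edge of capacity $u$ is equivalent to $u$ parallel edges. Logarithms are to base two. For a vertex set $X$, let $\partial X$ be the set of edges leaving $X$, and let $\delta(X)=|\partial X|$. We say that $X$ *splits* a set that meets both $X$ and its complement.

A request is a pair of distinct vertices. A *flow* assigns non-negative weights to paths. It is *feasible* if the weight through each edge is at most its capacity. Let $OPT$ be the maximum weight of a feasible flow that gives each request at most one unit. An algorithm is *$c$-competitive* if on every sequence it serves at least $OPT/c$ requests, in expectation if it is randomized.

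A *demand* assigns non-negative weights to pairs of vertices. A flow defines a demand through the ends of its paths.

We use the following known results.

**(F1)** A $2j$-edge-connected graph has $j$ edge-disjoint spanning trees [20]. If every cut separating a set of terminals has at least $26j$ edges, then there are $j$ edge-disjoint trees, each containing all the terminals [19].

**(F2)** If the ground set of a matroid is a union of $j$ independent sets, then there is a random independent set $F$ with $\Pr[F\cap S=\emptyset]\le(1-1/j)^{|S|}$ for every set $S$ [9].

**(F3)** Every $\nu$-vertex graph has a hierarchy of *clusters* of depth $O(\log\nu)$ with the following properties [22, 5]. The root is the vertex set, the leaves are singletons, and each other cluster, like the root, is partitioned by its children. A *token* of a non-leaf cluster $S$ is an end in $S$ of an edge that leaves the child containing this end. For every bipartition of $S$, some side has at most $(\log 2\nu)^{O(1)}c$ tokens of $S$, where $c$ is the number of edges between the sides.

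**(F4)** If at least $g$ tokens are placed on the vertices of a tree, they can be partitioned into groups of size between $g$ and $3g$ that are spanned by edge-disjoint subtrees [8].

**(F5)** Consider a game on an even number $\nu$ of nodes. In each round we propose a bisection and receive a perfect matching across it. There is a strategy with $O(\log^2\nu)$ rounds under which, with positive probability, the union of the matchings satisfies $\delta(X)\ge|X|/2$ whenever $|X|\le\nu/2$ [15].

**(F6)** For some constant $c$, average degree $cj\sqrt{\log j}$ forces a $K_j$ minor [18, 25].

**(F7)** Let $a,j$ be positive integers. A $\nu$-vertex graph has either a subgraph on $O(aj^2\log\nu)$ vertices with a $K_j$ minor, or a set of $O(\nu/a+aj^2\log\nu)$ vertices whose removal leaves components of size at most $2\nu/3$ [21].

**(F8)** Suppose that all non-sink vertices of a $\nu$-vertex graph can simultaneously send one unit each to a set of sinks, with at most $c\ge1$ units entering any vertex. Then the vertices can be partitioned into connected sets of size $O(c\log\nu)$, each containing one sink [10].

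We also need a sampling lemma.

**Lemma 2.1** *Let $E'$ be a set of edges on a vertex set $V$, and let $T$ be any tree on $V$. Let $F\subseteq E'$ be random, with $\mathbb E\,e^{-|F\cap\partial X|}\le e^{-p|E'\cap\partial X|}$ for all $X\subseteq V$. If $\tau\ge4\ln|V|$, then with probability at least $1-e^{-\tau/2}$ every $X$ satisfies*
$$|F\cap\partial X|\ge p\,|E'\cap\partial X|-\tau\,|T\cap\partial X|.$$

PROOF. A cut is determined by the edges of $T$ that cross it, so at most $|V|^j$ cuts contain exactly $j$ edges of $T$. By Markov's inequality, each of them fails with probability at most $e^{-\tau j}$. Summing over $j\ge1$ gives the bound. □

## 3. The Online Routing Algorithm

A *link system* is a family of pairwise edge-disjoint connected subgraphs, called *links*. A *chain* from $s$ to $t$ is a sequence of links in which the first contains $s$, the last contains $t$, and consecutive links share a vertex.

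A demand is *$(h,\rho)$-routable* in a link system if the weight of each pair can be distributed among chains of at most $h$ links joining the pair, so that the chains through any link have total weight at most $\rho$. We call this total the *load* of the link. The next theorem is proved in Sections 4–6.

**Theorem 3.1** *Let $G$ be a $\lambda$-edge-connected graph with $m$ unit-capacity edges, where $\lambda\ge16$, and let $r\ge1$ be an integer. There are $r$ link systems in $G$ and numbers*
$$h=(\log m)^{O(1)},\qquad \rho=m^{O(1/(r\lambda))}(\log m)^{O(1)},$$
*such that every feasible flow is a sum $f_1+\dots+f_r$, with $f_i$ being $(h,\rho)$-routable in the $i$th system.*

The algorithm chooses one of the $r$ systems uniformly at random, so it is deterministic when $r=1$. Initially all links are free. A request $(s,t)$ is handled as follows.

> (i) If no chain of at most $h$ free links joins $s$ to $t$, reject the request.
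>
> (ii) Otherwise, serve the request on a path inside the union of such a chain, and mark all links of the chain as used.

**Theorem 3.2** *Consider an undirected $n$-vertex network, known in advance, with integer capacities and minimum cut $\lambda$.*

*(i) There is a deterministic $n^{O(1/\lambda)}(\log 2n)^{O(1)}$-competitive algorithm.*

*(ii) If $\lambda\ge16$, then for every $r$ there are $r$ deterministic algorithms such that a uniform choice among them is $r\cdot n^{O(1/(r\lambda))}(\log 2n)^{O(1)}$-competitive.*

*None of these algorithms violates a capacity.*

PROOF. Suppose first that the network consists of $m$ unit edges. The paths are edge-disjoint, since each link is used at most once.

Split an optimal flow as in Theorem 3.1, and let $A_i$ be the number of requests served when system $i$ is chosen. At most $hA_i$ links become used. Every chain of at most $h$ links for a rejected request contains one of them. Hence the rejected requests have weight at most $h\rho A_i$ in $f_i$, while the served ones have weight at most $A_i$. Therefore
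$$OPT\le(1+h\rho)\sum_{i=1}^rA_i. \tag{1}$$
For $\lambda<16$, part (i) follows in the same way by taking single edges as links, with $h=n$ and $\rho=1$.

It remains to replace $m$ by $n$. Merge parallel edges, and call an edge *wide* if its capacity $u$ is at least $32n$. We divide the capacity between two networks. In $G'$, a wide edge has capacity $\min\{\lfloor u/2\rfloor,32n^3\}$ and the other edges keep their capacities. The network $G''$ has only the wide edges, with capacities $\lceil u/2\rceil$.

In a feasible flow, the paths that contain a non-wide edge have total weight at most $32n^3$. Hence $OPT\le3\,OPT(G')+2\,OPT(G'')$. The network $G'$ has $O(n^5)$ unit edges and minimum cut at least $\min\{\lambda,16n\}$, and we run the above algorithm on it. On $G''$ we run the deterministic algorithm of [6, Lemma 5.4], which serves at least $OPT(G'')/O(\log n)-1$ requests. Both algorithms see all requests, and a request is served if either accepts it. The additive term is absorbed, since $OPT(G')\ge1$ on a non-empty sequence. □

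In *online path coloring*, every request must receive a path and a wavelength, and paths of equal wavelength must be edge-disjoint. The goal is to use few wavelengths.

**Corollary 3.1** *In a 16-edge-connected graph with $m$ edges, a deterministic online algorithm uses at most $(\log m)^{O(1)}$ times the optimal number of wavelengths.*

PROOF. Take $r=\lceil\log m\rceil$, so that $\rho$ is polylogarithmic. Arrange the wavelengths in batches of $r$, one for each system. Serve each request in the first batch in which some system has a free chain of at most $h$ links for it.

Let $\chi$ be the optimum. There are at most $\chi m$ requests, and some feasible flow gives each of them weight $1/\chi$. As in (1), each batch serves at least a $1/(1+h\rho\chi)$ fraction of the requests that reach it. After $O(h\rho\chi\log m)$ batches at most $\chi$ requests remain, and $\chi$ further batches serve them. □

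### 3.1 Lower Bounds

The next lemma applies the standard nested-intervals argument (see [2]) to $r$ algorithms at once.

**Lemma 3.1** *On a line with $b^{r\lambda+1}$ edges of capacity $\lambda$, every distribution over $r$ deterministic algorithms has competitive ratio at least $b$.*

PROOF. Keep a current interval, initially the whole line. Divide it into $b$ equal subintervals and request each of them $\lambda$ times, one request at a time. As soon as one of the $r$ algorithms accepts a subinterval, make it the current interval and repeat.

The accepted intervals are nested, so each algorithm accepts at most $\lambda$ of them. Hence the current interval changes at most $r\lambda$ times. Eventually all $b\lambda$ requests of some round are rejected by all the algorithms, and the optimum serves them all. □

## 4. Link Systems in Highly Connected Graphs

From now on all edges have unit capacity. The number $N\ge4$ bounds the numbers of vertices and edges, and $\ell$ is an integer with $\ell\ge(\log N)^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

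**Lemma 4.1** *An $\ell^4$-edge-connected graph $H$ has a link system with the following property. Every demand that has weight at most $\delta(X)$ across each cut $\partial X$ is $(\ell^{O(1)},\ell^{O(1)})$-routable.*

PROOF. Take the hierarchy of (F3). Suppose that $c$ edges cross a bipartition of a non-leaf cluster $S$. Each side has at least $\ell^4-c$ edges leaving $S$, and so at least that many tokens. Thus $\ell^4-c\le\ell c$, which gives $c\ge\ell^3/2$. By (F1), $H[S]$ has $4\ell^2$ edge-disjoint spanning trees.

*Splitting the edges.* Give each edge an independent uniform label in $\{1,\dots,\ell\}$. Apply Lemma 2.1, with $p=1/(2\ell)$ and $\tau=\ell$, to every cluster, every label, and each of the $4\ell^2$ trees. A cut of $H[S]$ with $c$ edges contains at most $c/(4\ell^2)$ edges of some tree. By a union bound, we can fix labels so that each label has at least a $1/(4\ell)$ fraction of every cut of every $H[S]$. Reserve $O(\log^2N)$ separate labels for each depth of the hierarchy.

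*The links of a cluster $S$.* Let $g=4\ell^2$. Apply (F4) to a spanning tree of $H[S]$ in the first reserved label, obtaining groups of between $2g$ and $6g$ tokens. Their subtrees are links. Halve each group into two *nodes*, each with between $g$ and $3g$ tokens.

Play the game (F5) on the nodes, with a fresh label in each round. Given a bisection, let each node on one side supply one unit and each node on the other side absorb one unit, spread evenly over its tokens. By (F3), the net supply across a cut of $H[S]$ with $c$ edges is at most $\ell c/g=c/(4\ell)$. So the supplies can be routed in the edges of the current label.

By integrality of single-commodity flow, there is a perfect matching across the bisection realized by edge-disjoint paths between tokens of matched nodes. These paths are also links. We obtain a regular graph on the nodes, of degree at most $\ell$ and edge expansion at least $1/2$. A walk in this graph gives a chain.

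*Routing.* Consider a pair $(x,y)$. For each cluster $C$ containing exactly one of $x,y$, choose a uniform edge of $\partial C$ and take its end in $C$. Order these $O(\log N)$ ends along the hierarchy, from $\{x\}$ up and then down to $\{y\}$. Consecutive ends are tokens of a common cluster, and we join them inside that cluster.

By the assumption on the demand, a given end is chosen for a given $C$ with total weight at most one. A token to be joined inside $S$ was chosen for $S$ or for a child of $S$. So each node of $S$ is an endpoint of weight at most $6g$.

To join two nodes, choose a uniform intermediate node. Run a lazy random walk of $\ell^3$ steps from each of the two nodes, conditioned on ending there. By Cheeger's inequality, an unconditioned walk ends at any given node with at least half the uniform probability. Hence our procedure at most doubles the probability of each trajectory. The uniform distribution is stationary, so the total weight of visits to any node is at most $12g(\ell^3+1)$. This bounds the loads by $\ell^{O(1)}$, and the chains have $O(\ell^3\log N)$ links. □

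## 5. Raising the Connectivity

In this section we simulate a highly connected graph inside a graph of much lower connectivity. For an edge coloring, let $\delta_i(X)$ be the number of edges of color $i$ in $\partial X$. The coloring is *$\kappa$-balanced* if $\delta(X)\le\kappa\,\delta_i(X)$ for all $X$ and $i$. In particular, each color then forms a connected spanning subgraph.

Let $L=\ell^{90}$. Throughout the section, $G=(V,E)$ has maximum degree at most $\ell$ and an $\ell$-balanced coloring whose colors include $1,\dots,5$. We are also given a family of *light* vertex sets such that:

- singletons are light, subsets of light sets are light, and $V$ is not light;
- if $\delta(X)\le\ell L$, then $X$ or $V\setminus X$ is light.

**Theorem 5.1** *Under these assumptions, there are a partition of $V$ into light sets $C$ with $\delta(C)\le\ell L$, called cells, and a link system in colors $1,\dots,5$, with the following property. Let $B\ge1$, and consider a feasible flow in which the paths with an end in any given cell have weight at most $B$. Then this flow is $(\ell^{O(1)},B\ell^{O(1)})$-routable.*

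*Discussion.* Colors 1 and 2 are used to build many small *switches*, each acting as a vertex of degree $\ell^8$. Color 3 joins the switches into an $\ell^4$-edge-connected graph. This graph need not resemble $G$, but it allows us to count cuts. A sparse random set of further connections in color 4 then recovers the large cuts of $G$. Color 5 gives every vertex access to a switch.

### 5.1 Cells

Consider the partitions of $V$ into light sets $C$ with $\delta_1(C)\le L$. The partition into singletons is one of them. The cells are the sets of such a partition that minimizes $\sum_C\psi(\delta_1(C))$, where $\psi(x)=x\log(Lx)$.

Let $\mu(X)$ be the number of ends in $X$ of color-1 edges that join different cells. For a cell $C$ we have $1\le\mu(C)=\delta_1(C)\le L$.

**Lemma 5.1** *The cells satisfy the following.*

*(i) If $A$ is a light union of cells and $\delta_1(A)\le L$, then $\mu(A)\le2\delta_1(A)$.*

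*(ii) If $c$ edges of color 1 cross a bipartition of a cell, then some side has $\mu\le\ell c$. Every cell is connected in color 1.*

*(iii) Let $c$ edges of color 1 cross a bipartition of a union of cells. By moving vertices of total $\mu$ at most $\ell c$, we get a bipartition that splits no cell and is crossed by at most $\ell c$ edges of color 1.*

*(iv) If $\delta_1(X)\le L/\ell$, then $\min\{\mu(X),\mu(V\setminus X)\}\le3\ell\,\delta_1(X)$.*

PROOF. *Proof of (i):* The cells of $A$ contribute at least $\mu(A)\log L$ to the potential. After merging them, the contribution would be at most $2\delta_1(A)\log L$.

*Proof of (ii):* Let the sides have measures $a\le b$. We may assume that $c<a$. The sides have color-1 boundaries $a+c$ and $b+c$, both at most $L$, so splitting the cell is allowed. Since $\psi'\le2\log L+2$ on $[1,L]$, minimality gives
$$a\le\psi(a+b)-\psi(a)-\psi(b)\le2c\,(2\log L+2)\le\ell c.$$
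If $c=0$, then no edge of color 1 would leave one of the sides, which is impossible.

*Proof of (iii):* Move each cell to the side that holds more of its measure. By (ii), the measure moved is at most $\ell$ times the number of crossing edges inside cells. Those edges no longer cross, and each new crossing edge has a moved end.

*Proof of (iv):* Apply (iii) to $(X,V\setminus X)$. The new cut has at most $\ell\delta_1(X)\le L$ edges of color 1, so at most $\ell L$ edges in all. One of its sides is therefore light, and has $\mu\le2\ell\delta_1(X)$ by (i). Adding back the moved measure proves the claim. □

An *$i$-piece* is a component of the color-$i$ subgraph induced by a cell. Every $i$-piece has an edge leaving its cell. So a cell $C$ has at most $\delta(C)\le\ell\mu(C)\le\ell L$ such pieces. Contracting the $i$-pieces in the color-$i$ subgraph gives the *$i$-piece graph*, which has maximum degree at most $\ell L$.

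### 5.2 Switches

Let $k=\ell^8$. A *switch* consists of $k$ edge-disjoint connected subgraphs in colors 1 and 2, called *arms*, every two of which share a vertex. Each arm has a designated vertex, its *pin*, and the pins are distinct. We require that
$$\text{every }X\subseteq V\text{ contains at most }\mu(X)+\delta_1(X)\text{ pins.}\tag{2}$$
The *support* of the switch is the union of the cells that meet its arms. We also require that it consist of at most $L^7$ cells. A support is connected and has $\mu\le L^8$.

Let $U$ be the set of vertices of positive measure. Condition (2) holds if all pins lie in $U$. It also holds if the pins lie in different cells, because $X$ splits at most $\delta_1(X)$ cells.

**Lemma 5.2** *Let $Q$ be a set with $\mu(Q)\ge L$. Suppose that every bipartition of $Q$ crossed by $c$ edges of color 1 has a side with $\mu\le\ell^3c$. Let $D\supseteq Q$ be connected in color 2 and meet at most $L^7$ cells. Then $G[D]$ contains a switch.*

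PROOF. Fix a color-2 spanning tree $T$ of $D$. If $j\ell y$ of its vertices are marked, then $T$ has $j$ vertex-disjoint subtrees with at least $y$ marks each. To see this, root $T$ and repeatedly cut off a minimal rooted subtree with at least $y$ marks. Each such subtree has at most $\ell y$ marks.

We look for vertex-disjoint color-2 trees, and vertex-disjoint color-1 paths with ends in $U$, whose joint intersection graph has a $K_{k+1}$ minor. This suffices. The trees are pairwise non-adjacent in the intersection graph, so at most one branch set contains no path. The unions of $k$ other branch sets are the arms, and ends of paths are the pins.

Since $|U\cap Q|\ge L/\ell$, there are disjoint subtrees $T_0,\dots,T_k$ of $T$, each with at least $\ell^{71}$ vertices of $U\cap Q$. Let $w=\ell^{66}$. For $i<j$ there is a family $\mathcal P_{ij}$ of $w$ vertex-disjoint color-1 paths inside $Q$ from $T_i\cap U$ to $T_j\cap U$. Otherwise, Menger's theorem gives a separator with fewer than $w$ vertices. This yields a bipartition of $Q$ crossed by at most $\ell^{67}$ edges of color 1, whose sides both have $\mu\ge\ell^{71}-w>\ell^{70}$, a contradiction.

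Suppose that for every two of these families, at most $w^2/k^4$ pairs of paths intersect. Choose one uniform path from each family. There are fewer than $k^4$ pairs of families, so with positive probability the chosen paths are disjoint. Together with the trees $T_i$ they give the required minor.

Otherwise, two families have more than $w^2/k^4$ intersecting pairs. Mark one common vertex of each such pair. The marks are distinct, since each family is vertex-disjoint. As $w^2/k^4\ge2w\cdot\ell k^4$, there are $2w$ disjoint subtrees of $T$ with at least $k^4$ marks each.

Each of these subtrees meets at least $k^2$ paths of one of the two families. For $w$ of the subtrees it is the same family. These subtrees and the $w$ paths of that family have an intersection graph of average degree at least $k^2$, and (F6) applies. □

**Lemma 5.3** *If $A$ is a union of cells and $G[A]$ contains no switch, then $\mu(A)\le\ell^3L\,(\delta_1(A)+1)$.*

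PROOF. Consider the part of the 2-piece graph inside $A$. It has at most $\ell\mu(A)$ vertices. Let $j=k\ell L$. No subgraph on at most $L^7$ of these vertices has a $K_j$ minor. Indeed, a cell meets at most $\ell L$ branch sets, so we could greedily choose $k$ branch sets with pins in different cells. Adding each connecting edge to one of its two branch sets would give a switch.

Apply (F7) with $a=\ell^6L^2$, noting that $a^2j^2\ell\le L^7$. Every connected subgraph on $\nu>L^7$ pieces then has a balanced separator of $O(\nu/a)$ pieces. Remove such separators recursively. The recursion has depth $O(\log N)$, so at most $\ell^2\mu(A)/a$ pieces are removed.

The removed pieces, taken individually, and the remaining components partition $A$ into sets $D_1,D_2,\dots$. Each is connected in color 2 and has at most $L^7$ pieces. At most $\mu(A)/(\ell^3L)$ edges of color 2 join different sets $D_i$. By balance,
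$$z:=\sum_i\delta_1(D_i)\le\ell^2\delta_1(A)+\frac{2\mu(A)}{\ell^2L}.\tag{3}$$

Let $A_i$ be the union of the cells contained in $D_i$. Cells are connected in color 1, so at most $z$ cells of $A$ lie in no $A_i$. Hence
$$\sum_i\mu(A_i)\ge\mu(A)-Lz,\qquad\sum_i\delta_1(A_i)\le2Lz.$$

Refine the sets $A_i$ as follows. Whenever a set can be divided into two unions of cells $X,X'$ joined by fewer than $\min\{\mu(X),\mu(X')\}/\ell$ edges of color 1, divide it. Charge these edges to the side of smaller measure. Each unit of measure is charged at most $\log 2N$ times, so at most $\mu(A)/16$ edges are cut in total.

Let $Q$ be a final set. By Lemma 5.1(iii), a bipartition of $Q$ crossed by $c$ edges of color 1 has a side with $\mu\le\ell^2c+\ell c\le\ell^3c$. Since there is no switch, Lemma 5.2 gives $\delta_1(Q)\le\mu(Q)<L$.

If some final set is not light, then its complement is light, and so are all other final sets. Thus Lemma 5.1(i) applies to all final sets but at most one, and
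$$\mu(A)-Lz\le\sum_Q\mu(Q)\le L+2\sum_Q\delta_1(Q)\le L+4Lz+\frac{\mu(A)}4.$$
Substituting (3) gives $\mu(A)\le2L+10\ell^2L\,\delta_1(A)$. □

Fix a maximal family of switches with pairwise disjoint supports. In each switch $x$, set aside two pins $p^4_x$ and $p^5_x$.

**Lemma 5.4** *There is $K=\ell^{O(1)}$ with the following property. If the family is empty, there are at most $K$ cells. Otherwise, for each $i\in\{4,5\}$, $V$ can be partitioned into regions $Y^i_x\ni p^i_x$, one for each switch. Each region is connected in color $i$, meets at most $K$ cells, and has $\delta(Y^i_x)\le K$.*

PROOF. The first claim is Lemma 5.3 with $A=V$.

For the second claim, let $X$ be a non-empty union of $i$-pieces containing no pin $p^i_x$. Call the supports and the cells outside them *blocks*. Blocks are disjoint and connected, and each has $\mu\le L^8$. The set $X$ splits at most $\delta(X)$ of them.

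Let $A$ be the union of the blocks contained in $X$. Then $\delta_1(A)\le(1+L^8)\delta(X)$. The set $A$ is disjoint from all supports, so by maximality it contains no switch. The number of $i$-pieces in $X$ is at most $\ell(\mu(A)+L^8\delta(X))$. By Lemma 5.3 and balance, this is at most $\ell^{O(1)}\delta_i(X)$.

By the max-flow min-cut theorem in the $i$-piece graph, all pieces can send one unit each to the pieces containing the pins $p^i_x$, with $\ell^{O(1)}$ units on each edge. Degrees are at most $\ell L$, so (F8) gives regions with $\ell^{O(1)}$ pieces each. The degree bound and balance give the bound on $\delta(Y_x^i)$. □

### 5.3 Connecting the Switches

PROOF OF THEOREM 5.1. If there is at most one switch, there are at most $K$ cells, and the color-5 subgraph serves as a single link of load at most $KB$.

Otherwise we build a graph $H$ on the switches. Each edge of $H$ will be realized by a path of $G$ between two pins. These paths will be edge-disjoint, and each pin will be assigned to at most one of them. For a set $\mathcal A$ of switches, write $Y(\mathcal A)=\bigcup_{x\in\mathcal A}Y^4_x$. We arrange that:

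(i) $H$ is $\ell^4$-edge-connected.

(ii) $\delta(Y(\mathcal A))\le\ell^{O(1)}\delta_H(\mathcal A)$ for every $\mathcal A$.

*Proof of (i):* Add to the color-3 subgraph one terminal for each switch, adjacent to its $k-2$ remaining pins. Suppose that a cut with $c<\ell^5$ edges separates two terminals, and let $X$ be the vertices of $V$ on one side. Both $X$ and $V\setminus X$ contain at least $k-2-c$ pins of a single switch. Also, $\delta_1(X)\le\ell c$. By Lemma 5.1(iv) and (2), we get $k-2-c\le3\ell^2c+\ell c$, which is false.

By (F1), there are therefore $\ell^4\lceil\log N\rceil$ edge-disjoint trees, each containing all terminals. Every $\lceil\log N\rceil$ of them yield a connected graph on the switches, as follows.

Choose one terminal from each current component, omitting one component if their number is odd. Any even set of vertices of a tree can be paired by edge-disjoint paths, so pair the chosen terminals in the next tree. Cut the paths at the terminals they visit, and add the segments as edges. The number of components is at least halved, up to rounding. The union of the resulting $\ell^4$ connected graphs satisfies (i).

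*Proof of (ii):* Each switch $x$ independently picks a uniform color-4 edge leaving $Y^4_x$. If $x$ and $y$ pick the same edge, add an edge $xy$ to $H$. It is realized by a color-4 path from $p^4_x$ to $p^4_y$ inside $Y^4_x\cup Y^4_y$.

Fix $\mathcal A$, and let $c=\delta_4(Y(\mathcal A))$. Let $Z_1$ count the edges of this cut picked from the side of $\mathcal A$, and let $Z_2$ count those picked from both sides. A switch picks each of its edges with probability at least $1/K$. By independence,
$$\mathbb E\,e^{-Z_1}\le e^{-c/(2K)},\qquad\mathbb E\big[e^{-Z_2}\mid\text{the picks of }\mathcal A\big]\le e^{-Z_1/(2K)}.$$
Jensen's inequality gives $\mathbb E\,e^{-Z_2}\le e^{-c/(4K^2)}$. Apply Lemma 2.1 with $\tau=\ell$ and a spanning tree of the graph built in (i). For some outcome, $c/(4K^2)\le(1+\ell)\delta_H(\mathcal A)$ holds for all $\mathcal A$. Balance now gives (ii).

*The links.* Take the link system of $H$ given by Lemma 4.1. Links without edges can be dropped from every chain. Replace each other link by the union of the paths realizing its edges and the arms of their end pins. For each switch $x$, add an *access link* consisting of the color-5 subgraph on $Y^5_x$ and the arm of $p^5_x$.

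These subgraphs are edge-disjoint. Any two arms of a switch intersect, so the subgraphs are connected. For the same reason, a chain from $x$ to $y$ in $H$, extended by two access links, joins every vertex of $Y^5_x$ to every vertex of $Y^5_y$.

*Routing.* Consider a flow as in the theorem. Map the ends of its paths to switches according to the regions $Y^5_x$. Each access link has load at most $KB$, and a path with both ends in one region needs no other link.

Fix $\mathcal A$ and let $X=Y(\mathcal A)$. Call $x$ *exceptional* if $X$ splits its support or its region $Y^5_x$. There are at most $2\delta(X)$ exceptional switches. For any other switch $x$, the whole of $Y^5_x$ lies on the same side of $\partial X$ as $p^4_x$.

So a path whose switches are separated by $\mathcal A$ either crosses $\partial X$ or has an end in the color-5 region of an exceptional switch. By (ii), such paths have weight at most
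$$(1+2KB)\,\delta(X)\le B\ell^{O(1)}\delta_H(\mathcal A).$$
After scaling, Lemma 4.1 completes the proof. □

## 6. Link Systems in General Graphs

### 6.1 Balanced Colorings

**Lemma 6.1** *A graph with $m$ edges and $q+2$ edge-disjoint spanning trees has an $O(q^3\log^2m)$-balanced coloring with $q$ colors.*

PROOF. Let $T_0$ be one of the trees, and let $E'=E\setminus T_0$. Call $F\subseteq E'$ independent if $E'\setminus F$ contains $q$ edge-disjoint spanning trees. This defines a matroid, namely the dual of the $q$-fold union of the graphic matroid. Its ground set is a union of $q+1$ independent sets: the other $q+1$ trees, with all remaining edges added to one of them.

Draw $F$ as in (F2), and choose edge-disjoint spanning trees $R_1,\dots,R_q$ in $E'\setminus F$. Give $R_i$ color $i$. Color all other edges of the graph independently and uniformly.

Let $F_i$ be the set of edges of $F$ with color $i$, and let $\theta=(1-1/e)/q$. For $S\subseteq E'$, let $S'$ contain each element of $S$ independently with probability $\theta$. Then
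$$\mathbb E\,e^{-|F_i\cap S|}=\Pr[F\cap S'=\emptyset]\le\Big(1-\frac{\theta}{q+1}\Big)^{|S|}\le e^{-|S|/(4q^2)}.$$

Let $\tau=8\ln m$. Apply Lemma 2.1 to $F_i$ with the tree $T_0$. Then condition on $F$ and the trees, and apply it to the color-$i$ edges of $T_0$ with the tree $R_i$. With positive probability, all $i$ and $X$ satisfy
$$\delta_i(X)\ge\frac{|E'\cap\partial X|}{4q^2}-\tau|T_0\cap\partial X|,\qquad\delta_i(X)\ge\frac{|T_0\cap\partial X|}{2q}-\tau\,\delta_i(X).$$
Together these give $\delta(X)=O(q^3\tau^2)\,\delta_i(X)$. □

To *expand* a vertex of degree $j$, replace it by $j$ *rows*, each a path on $j$ vertices. Attach its $a$th edge to the first vertex of row $a$. For $a\ne b$, join vertex $b$ of row $a$ to vertex $a$ of row $b$. Take each new edge $q$ times, once in each color. The new vertices have degree at most $3q+1$.

A feasible flow lifts to a feasible flow, because a path entering on edge $a$ and leaving on edge $b$ needs only rows $a$ and $b$. Conversely, contracting the new vertices maps links to links and chains to chains.

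**Lemma 6.2** *Expanding any set of vertices turns a $\kappa$-balanced coloring with $q$ colors into a $(\kappa+q+1)$-balanced one.*

PROOF. Consider a cut $\partial X$ of the new graph, with $\gamma$ new edges of each color. Suppose that an expanded vertex has $a$ rows inside $X$, $b$ rows outside $X$, and $c$ split rows. It contributes at least $c+ab\ge c+\min\{a,b\}$ to $\gamma$.

Move each expanded vertex to the side containing more of its unsplit rows. At most $\gamma$ ends of old edges move. We obtain a cut $\partial X'$ of the old graph with $\delta_i(X')\le\delta_i(X)$. Hence
$$\delta(X)\le(q+1)\gamma+\delta(X')\le(q+1+\kappa)\,\delta_i(X).\qquad\square$$

### 6.2 The Recursive Construction

Let $G$, $m$, $\lambda$ and $r$ be as in Theorem 3.1. Set
$$d=\min\Big\{\Big\lfloor\frac{\lambda-4}{12}\Big\rfloor,\ \lceil\log4m^2\rceil\Big\},\qquad q=6d,\qquad\sigma=\big\lceil(4m^2)^{1/(rd)}\big\rceil.$$
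By (F1), Lemma 6.1 applies with $q$ colors. Color $G$ and expand all its vertices, obtaining a graph $G^*$ with at most $4m^2$ vertices. It suffices to construct the link systems in $G^*$.

For $P\subseteq V(G^*)$, let $G_P$ be obtained by contracting the complement of $P$ to one vertex and expanding that vertex. If the complement is empty, let $G_P=G^*$. Contraction preserves balance. So we can choose $N=m^{O(1)}$ and $\ell=(\log m)^{O(1)}$, as in Section 4, such that every $G_P$ is $\ell$-balanced and has maximum degree at most $\ell$.

Let $B=\sigma\ell^6L$. A set $W\subseteq V(G^*)$ is a *district* for a color if it is connected in that color and $\delta(W)\le B$.

**Lemma 6.3** *Take any six colors, renamed $0,\dots,5$, and any color $0'$. Let $W$ be a district for color $0$ with $|W|\ge2$. There is a partition of $W$ into districts for color $0'$, each of size at most $\max\{1,|W|/\sigma\}$, and a link system in $G^*[W]$ in colors $0,\dots,5$, with the following property. Every feasible flow whose paths lie in $W$, but in no single new district, is $(\ell^{O(1)},B^2\ell^{O(1)})$-routable.*

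PROOF. Call $X\subseteq W$ light if $|X|\le\max\{1,|W|/\sigma\}$ and at most $\ell^3L$ edges of $\partial W$ have an end in $X$. Start with the single part $W$. Whenever a part can be divided into two non-light sets joined by at most $\ell L$ edges, divide it.

No part is light, so there are at most $\sigma+B/(\ell^3L)$ parts. The number of edges between parts is therefore at most $\sigma\ell L+B/\ell^2\le2B/\ell^2$.

For each final part $P$, apply Theorem 5.1 to $G_P$, calling a set light if its intersection with $P$ is light. Its assumptions hold by the stopping rule. If $C$ is a cell, then in $G^*$
$$\delta(C\cap P)\le\ell^3L+2B/\ell^2+\ell L\le B/\ell.$$
The new districts are the components of the sets $C\cap P$ in color $0'$. Every color-$0'$ edge leaving such a component leaves $C\cap P$. By balance, the components of one set $C\cap P$ have total boundary at most $B$.

Keep those links of $G_P$ that lie in $G^*[P]$. Add one *spare link*, the color-0 subgraph on $W$.

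Consider a flow as in the lemma. Paths that meet two parts have weight at most $B$, and we assign them to the spare link. Each other path lies in some part $P$ and leaves the new district of each of its ends. So the weight of such paths with an end in a given cell is at most $B$. Theorem 5.1 routes them with load $B\ell^{O(1)}$.

If one of the resulting chains contains a discarded link, then its first discarded link has vertices both inside and outside $P$. That link contains an edge of $\partial P$. There are at most $\sum_P\delta(P)\le2B$ such links. Hence these chains have total weight $B^2\ell^{O(1)}$, and we move their weight to the spare link. □

PROOF OF THEOREM 3.1. Divide the colors into $d$ sets of six. Starting from the district $V(G^*)$, perform $rd$ stages, using the color sets cyclically. In each stage, apply Lemma 6.3 to every current district with at least two vertices. The color $0'$ is the color $0$ of the next stage. Since $\sigma^{rd}\ge4m^2$, the final districts are singletons.

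Districts of one stage are disjoint, and any $d$ consecutive stages use different colors. So for each $i$, the links of stages $(i-1)d+1,\dots,id$ form a link system.

For each path of a feasible flow, there is exactly one stage at which it lies in a current district but in no new district. Assign the path to that stage. Lemma 6.3 gives $h=\ell^{O(1)}$ and $\rho=\sigma^2\ell^{O(1)}$. Finally, either $d\ge\lambda/28$ or $\sigma=2$, so $\sigma^2=O(m^{112/(r\lambda)})$. □

## 7. Conclusions and Open Problems

In undirected networks, the worst-case polynomial loss in online routing is determined by the minimum cut. The exponent of $n$ is $\Theta(1/\lambda)$ for deterministic algorithms. For $\lambda\ge16$ it is $\Theta(1/(r\lambda))$ for a choice among $r$ deterministic algorithms. Both statements hold up to the factors of $r$ and $(\log n)^{O(1)}$ in Theorem 3.2.

Two questions remain. The first is whether a minimum cut of order $\log n$ permits the ratio $O(\log n)$, as a minimum capacity of that order does. The second is whether there is an analogue of Theorem 3.1 for vertex capacities, where vertices of high degree can no longer be expanded.

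## References

[1] M. Andrews. Approximation algorithms for the edge-disjoint paths problem via Räcke decompositions. In *Proc. 51st FOCS*, 2010.

[2] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive online routing. In *Proc. 34th FOCS*, 1993.

[3] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén. Competitive non-preemptive call control. In *Proc. 5th SODA*, 1994.

[4] Y. Bartal, A. Fiat, and S. Leonardi. Lower bounds for on-line graph problems with application to on-line circuit and optical routing. *SIAM J. Comput.*, 36, 2006.

[5] M. Bienkowski, M. Korzeniowski, and H. Räcke. A practical algorithm for constructing oblivious routing schemes. In *Proc. 15th SPAA*, 2003.

[6] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 34, 2009.

[7] P. Chalermsook, J. Chuzhoy, A. Ene, and S. Li. Approximation algorithms and hardness of integral concurrent flow. In *Proc. 44th STOC*, 2012.

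[8] C. Chekuri, S. Khanna, and F. B. Shepherd. The all-or-nothing multicommodity flow problem. In *Proc. 36th STOC*, 2004.

[9] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *Proc. 51st FOCS*, 2010.

[10] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM*, 54, 2007.

[11] J. Chuzhoy. Routing in undirected graphs with constant congestion. In *Proc. 44th STOC*, 2012. arXiv:1107.2554.

[12] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. In *Proc. 53rd FOCS*, 2012. arXiv:1208.1272.

[13] B. Haeupler, D. E. Hershkowitz, J. Li, A. Roeyskoe, and T. Saranurak. Low-step multi-commodity flow emulators. In *Proc. 56th STOC*, 2024.

[14] D. R. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 24, 1999.

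[15] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 56, 2009.

[16] J. Kleinberg and R. Rubinfeld. Short paths in expander graphs. In *Proc. 37th FOCS*, 1996.

[17] J. Kleinberg and É. Tardos. Disjoint paths in densely embedded graphs. In *Proc. 36th FOCS*, 1995.

[18] A. V. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica*, 4, 1984.

[19] L. C. Lau. An approximate max-Steiner-tree-packing min-Steiner-cut theorem. *Combinatorica*, 27, 2007.

[20] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 36, 1961.

[21] S. Plotkin, S. Rao, and W. D. Smith. Shallow excluded minors and improved graph decompositions. In *Proc. 5th SODA*, 1994.

[22] H. Räcke. Minimizing congestion in general networks. In *Proc. 43rd FOCS*, 2002.

[23] S. Rao and S. Zhou. Edge disjoint paths in moderately connected graphs. *SIAM J. Comput.*, 39, 2010.

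[24] B. A. Reed and D. R. Wood. Polynomial treewidth forces a large grid-like-minor. *European J. Combin.*, 33, 2012. arXiv:0809.0724.

[25] A. Thomason. An extremal function for contractions of graphs. *Math. Proc. Cambridge Philos. Soc.*, 95, 1984.
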